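\documentclass{article}
\usepackage[letterpaper, portrait, top=1in, left=.8in, right=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\qCMI}{\mathrm{qCMI}}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\osc}{osc}

\title{Potential Conditional Mutual Information:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential conditional mutual information is the value that $I(X;Y|Z)$ takes when the law of $(X,Z)$ is replaced by a prescribed one. Rahimzamani and Kannan introduced it together with an importance-weighted $k$-nearest neighbor estimator, and their main theorem is that this estimator is consistent for fixed $k$. We give a short, self-contained proof. With exact weights it suffices to follow two samples, and monotonicity of the neighbor counts removes the dependence caused by the coupling trick. A deterministic counting inequality then handles the estimated weights. The proof works for every $k\ge2$ and replaces bounded Hessians by a weak oscillation condition on $f_{XZ}$, which allows jumps. A separate example shows that such a condition cannot be omitted.
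\end{abstract}

\section{Introduction}
Let $X,Y,Z$ be random vectors with a joint density $f$. Their conditional mutual information (CMI) is
\[ I(X;Y|Z)=\int f\,\log\frac{f_{Y|XZ}}{f_{Y|Z}} . \]
It changes with the law of the inputs $(X,Z)$, even when the channel $f_{Y|XZ}$ stays the same.

{\em The Measure}: Rahimzamani and Kannan \cite{RK} remove this dependence by feeding the channel a prescribed input density $q$. With $f^q:=q\,f_{Y|XZ}$, their potential CMI is
\begin{equation}\label{eq:def}
\qCMI:=\int f^q\,\iota, \qquad \iota:=\log\frac{f_{Y|XZ}}{f^q_{Y|Z}}=\log\frac{f\,f^q_Z}{f_{XZ}\,f^q_{YZ}} .
\end{equation}
Theorem~1 of \cite{RK} states that a weighted nearest neighbor estimator with fixed $k$ converges in probability to $\qCMI$.

The proof in \cite{RK} splits the estimator into four entropy estimates and controls the three marginal ones at all $N$ samples at once. This takes Taylor expansions, the conditional law of each neighbor count given the neighbor distance, Bernstein bounds, and a union bound over five error terms. It also relies on four lemmas of Gao, Kannan, Oh and Viswanath \cite{GKOV}. These supply, among other things, the convergence of the joint entropy term and the estimate
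\begin{equation}\label{eq:uniform}
\log N\cdot\max_i|\omega_i-\omega_i'|\pto0
\end{equation}
comparing the estimated importance weights $\omega_i$ with the exact ones $\omega_i'$.

{\em An Example}: Let $(X,Z)$ be uniform on a square and use the box kernel. At the samples closest to an edge, the kernel estimate is about half the true density, so \eqref{eq:uniform} fails. But such samples are few, and the estimator is an average. This suggests working with typical samples and average errors throughout, and doing so makes all the steps listed above unnecessary.

{\em Related work}: The estimator descends from those of Kozachenko and Leonenko \cite{KL}, Kraskov, St\"ogbauer and Grassberger (KSG) \cite{KSG}, and Frenzel and Pompe \cite{FP}. We know of no proof of its consistency other than that of \cite{RK}, which follows the two-variable case in \cite{GKOV}. We keep their first step, the comparison with exact weights. Without weights, the KSG estimator is analyzed for smooth densities in \cite{GOV,ZL}, and a CMI estimator with $k\to\infty$ in \cite{MS}.

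The tools we use have a history. Proving a law of large numbers from Poisson limits at two sample points and a moment bound is the method of Penrose and Yukich \cite{PY}. Their theorem concerns local functionals, whereas the marginal counts here involve samples far apart in the joint space. Entropy estimation without smoothness is treated in \cite{PY2,BD,DG}. Gorle and Weissman \cite{GW} apply Poisson limits and moment bounds to the KSG estimator on Gaussian channels with vanishing noise. Of our two counting inequalities, the first is a standard device in kernel regression \cite{GKKW}. The second is the finite case of the Besicovitch maximal inequality, which Jiao, Gao and Han \cite{JGH} used for entropy estimation. We prove both.

{\em Main Contributions}:
\begin{enumerate}
\item We give a {\em short proof} of the consistency theorem (Appendices~\ref{sec:proof}--\ref{sec:exact}). Beyond elementary probability it uses only Hoeffding's inequality, the Lebesgue differentiation theorem and the Poisson limit for rare events.
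\item The proof needs {\em weaker hypotheses}: any $k\ge2$, no derivatives, and no bounds on conditional densities.
\item We give a {\em counterexample} showing that Hessians which merely exist almost everywhere are not enough. It plays no part in the proof of the theorem.
\end{enumerate}

\section{Estimator}
The data are i.i.d.\ copies $T_i=(X_i,Y_i,Z_i)$, $1\le i\le N$, of $T=(X,Y,Z)$. The three components have dimensions $d_x,d_y,d_z\ge1$, with sum $d$. We write $S=(X,Z)$ and $m=d_x+d_z$. Distances are taken in a fixed $\ell_p$ norm, $1\le p\le\infty$. Balls $B(u,r)$ are open, and $c_a$ is the volume of the unit ball of $\mathbb R^a$.

\subsection{Coupling trick}
Let $\rho_i$ be the distance from $T_i$ to its $k$-th nearest neighbor among the other samples. The coupling trick of \cite{KSG} reuses this radius in the marginal spaces. For a block of coordinates $A\in\{XZ,YZ,Z,T\}$, let $a$ be its dimension and $A_i$ the corresponding part of $T_i$, and put
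\[ J_{A,i}(r):=\{j\ne i:\|A_j-A_i\|<r\}. \]

\subsection{qCMI estimator}
Given a kernel $K$ and a bandwidth $h$, the importance weights are
\[ \omega_i:=\frac{q(S_i)}{\hat f(S_i)},\qquad \hat f(s):=\frac1{Nh^m}\sum_{j=1}^N K\Big(\frac{S_j-s}{h}\Big). \]
One count is unweighted and two are weighted:
\[ n_{XZ,i}:=|J_{XZ,i}(\rho_i)|,\qquad n_{YZ,i}:=\sum_{j\in J_{YZ,i}(\rho_i)}\omega_j,\qquad n_{Z,i}:=\sum_{j\in J_{Z,i}(\rho_i)}\omega_j . \]
With $\psi$ the digamma function, the estimator of \cite{RK} is\footnote{Algorithm~1 of \cite{RK} misprints $\omega_j$ as $\omega_i$ in $n_{Z,i}$; the appendix there has $\omega_j$. That appendix also multiplies $\kappa$ by $\frac1N\sum_i\omega_i$. This factor tends to $1$ by Lemma~\ref{lem:weights} and the law of large numbers, so both placements of $\kappa$ are covered.}
\[ \widehat{\qCMI}:=\frac1N\sum_{i=1}^N\omega_iI_i+\kappa,\qquad I_i:=\psi(k)-\log\frac{n_{XZ,i}\,n_{YZ,i}}{n_{Z,i}},\qquad \kappa:=\log\frac{c_{d_x+d_z}c_{d_y+d_z}}{c_d\,c_{d_z}} . \]

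\section{Properties}
Let $\osc(s,r)$ be the supremum minus the infimum of $f_{XZ}$ on $B(s,r)$, and let $\Omega(r):=\int\osc(s,r)\,ds$.

\begin{assumption}\label{as}
The densities and the tuning parameters satisfy the following.
\begin{enumerate}[label=\alph*)]
\item $f$ is bounded and has bounded support.
\item $C_1q\le f_{XZ}\le C_2q$ almost everywhere, for some $C_1,C_2>0$.
\item $\Omega(r)\log(1/r)\to0$ as $r\to0$.
\item $h=\frac12N^{-1/(2m+3)}$, and $K$ is a bounded probability density with finite first moment which is bounded away from zero on some ball $B(0,r_0)$.
\item $k\ge2$ is fixed.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
If Assumption~\ref{as} holds, then $\qCMI$ is finite and $\widehat{\qCMI}\pto\qCMI$.
\end{theorem}
\begin{proof} See Appendix~\ref{sec:proof}. \end{proof}

{\em Comparison with \cite{RK}}: Bounded support is the standing hypothesis of \cite[Section~2]{RK}. The bound on $f$, item b) and the bandwidth are in Assumption~1 there. So is the condition $k>\max\{d_z/(d_x+d_y),(d_x+d_y)/d_z\}$, which forces $k\ge2$. That assumption also requires the Hessian of $f$ to exist and be bounded. Then $f$ and $f_{XZ}$ are Lipschitz, so $\Omega(r)=O(r)$ and c) holds. Thus Theorem~\ref{thm} contains \cite[Theorem~1]{RK}.

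The kernel is left unspecified in \cite{RK}. Item d) admits the box, Epanechnikov and Gaussian kernels. Items c) and d) enter only through Lemma~\ref{lem:weights}, whose conclusion is weaker than \eqref{eq:uniform}. Our proof therefore also covers any density and density estimator for which a), b), e) and \eqref{eq:uniform} hold.

{\em Densities with jumps}: Suppose that $f$ has a bounded Hessian on each of finitely many disjoint bounded open convex sets, and vanishes elsewhere. Then $f$ oscillates by $O(r)$ on every ball of radius $r$ whose center lies outside a set of volume $O(r)$. Integrating in $y$ and $s$ gives $\Omega(r)=O(r)$ again. This covers the uniform potential on a box.

The words ``almost everywhere'' in the Hessian condition of \cite{RK} could also be read as letting the Hessians fail to exist on an {\em arbitrary} null set. Under that reading the statement is false.

\begin{proposition}\label{prop}
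Let $d_x=d_y=d_z=1$, fix $k\ge2$, and use the maximum norm, the box kernel and the bandwidth in d). There is a density $f$, uniform on a bounded set and locally constant outside a closed null set, with all marginal and conditional densities bounded, for which the following holds. With $q=f_{XZ}$, we have $0\le\qCMI\le\log2$, but $\widehat{\qCMI}\pto-\infty$ along a subsequence of sample sizes.
\end{proposition}
\begin{proof} See Appendix~\ref{sec:example}. \end{proof}

\section{Future Directions}
\begin{enumerate}
\item {\em Rates}: Our treatment of the weights is quantitative, but Lemma~\ref{lem:exact} is not. A weighted version of the bias analysis in \cite{GOV,ZL} would be a natural way to obtain a rate.
\item {\em Unbounded alphabets}: We use bounded support to count occupied cubes. A Gaussian potential would call for a tail estimate in its place.
\end{enumerate}

\appendix
\section{Proof}\label{sec:proof}
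Throughout, $N$ is large. The positive constants $c$ and $C$ may change from line to line and depend only on $f$, $q$, $K$, $k$ and the norm. Let $D\ge1$ bound the diameter of the support of $f$.

The exact weights are $\omega_i':=q(S_i)/f_{XZ}(S_i)\in[1/C_2,1/C_1]$. Define $n'_{A,i}$ and $I'_i$ by using them in place of the $\omega_i$. Almost surely the distances have no ties. Since $k\ge2$, each set $J_{A,i}(\rho_i)$ then contains the index of the nearest neighbor of $T_i$, and so
\begin{equation}\label{eq:compare}
c\,\big(1+|J_{A,i}(\rho_i)|\big)\le n'_{A,i}\le C\,|J_{A,i}(\rho_i)| .
\end{equation}
Let $\delta:=\frac1N\sum_i|\omega_i-\omega_i'|$ be the average error of the weights.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as}, $\delta\log N\pto0$. Moreover, with probability tending to one, all $\omega_i$ lie in $[N^{-3},N]$.
\end{lemma}

\begin{lemma}\label{lem:stable}
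Assume b) and e). If all $\omega_i$ lie in $[N^{-3},N]$, then for every $\eta\in(0,\frac12]$,
\[ \frac1N\sum_i|\omega_iI_i-\omega_i'I_i'|\le C\Big(\eta+\frac{\delta\log N}{\eta}\Big). \]
\end{lemma}

\begin{lemma}\label{lem:exact}
Assume a), b) and e). Then $\qCMI$ is finite and $\frac1N\sum_i\omega_i'I_i'+\kappa\to\qCMI$ in $L^2$.
\end{lemma}

Since $\eta$ is arbitrary, Lemmas~\ref{lem:weights} and~\ref{lem:stable} give $\frac1N\sum_i(\omega_iI_i-\omega_i'I_i')\pto0$. Together with Lemma~\ref{lem:exact}, this proves Theorem~\ref{thm}. The proofs of the three lemmas use two deterministic counting inequalities.

\begin{lemma}\label{lem:count}
Fix a block $A$ and numbers $b_1,\dots,b_N\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<r\le D$, and partition $\mathbb R^a$ into a grid of cubes $Q$ of diameter $r/2$. At most $Cr^{-a}$ cubes are occupied by the points $A_i$, and
\[ \sum_i\frac{b_i}{1+|J_{A,i}(r)|}\le\sum_{Q\text{ occupied}}\ \max_{A_i\in Q}b_i . \]
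\item For $t>0$, at most $3^at^{-1}\sum_jb_j$ indices $i$ satisfy $\sum_{j\in J_{A,i}(\rho_i)}b_j>t\,\big(1+|J_{A,i}(\rho_i)|\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The support is bounded, and $1+|J_{A,i}(r)|$ is at least the number of samples in the cube of $A_i$.

(ii) Go through these indices in order of decreasing $\rho_i$. Keep the ball $B(A_i,\rho_i)$ unless its center lies in a ball already kept. The kept balls cover all the centers considered, and none contains the center of another. Suppose that $u$ lies in two kept balls, with centers $u+v$ and $u+v'$, where $\|v\|\le\|v'\|$. Then $\|v'\|<\|v-v'\|$, so $v\neq0$ and
\[ \|v'\|<\|v-v'\|\le\|v\|\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|+\|v'\|-\|v\| . \]
The two unit vectors are thus more than $1$ apart. Balls of radius $\frac12$ around such unit vectors are disjoint and lie in $B(0,\frac32)$, so $u$ lies in at most $3^a$ kept balls. The number of indices is therefore at most $\sum_{i\text{ kept}}(1+|J_{A,i}(\rho_i)|)\le3^at^{-1}\sum_jb_j$.
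\end{proof}

\section{Proof of Lemma~\ref{lem:weights}}
Let $\bar f(s):=\int K(u)f_{XZ}(s+hu)\,du$. Given $S_i$, the value $\hat f(S_i)$ is within $C/(Nh^m)\le h$ of an average of $N-1$ independent variables in $[0,Ch^{-m}]$ with mean $\bar f(S_i)$. By Hoeffding's inequality, this average misses its mean by more than $h$ with probability at most $2\exp(-cNh^{2m+2})\le 2e^{-c/h}$. So, with probability tending to one,
\begin{equation}\label{eq:hoeffding}
|\hat f(S_i)-\bar f(S_i)|\le2h\qquad\text{for all }i .
\end{equation}
Splitting the integral defining $\bar f$ at $\|u\|=h^{-1/2}$ gives $|\bar f(s)-f_{XZ}(s)|\le\osc(s,\sqrt h)+C\sqrt h$. Also
\[ |\omega_i-\omega_i'|=\omega_i'\,\frac{|\hat f(S_i)-f_{XZ}(S_i)|}{\hat f(S_i)},\qquad \hat f(S_i)\ge\frac{c\,(1+|J_{XZ,i}(r_0h)|)}{Nh^m}. \]
On the event \eqref{eq:hoeffding}, Lemma~\ref{lem:count}(i) with $r=r_0h$ now yields
\[ \delta\le C\sum_{Q\text{ occupied}}h^m\max_{S_i\in Q}\big(\osc(S_i,\sqrt h)+\sqrt h\big)\le C\,\Omega(2\sqrt h)+C\sqrt h . \]
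The last step holds because each cube has volume $ch^m$, and $\osc(S_i,\sqrt h)\le\osc(s,2\sqrt h)$ for every $s$ in the cube of $S_i$. By c), the right side is $o(1/\log N)$.

For the second claim, a) and b) give $P(q(S)<N^{-2})\le CN^{-2}$. With probability tending to one, all $q(S_i)$ therefore lie in $[N^{-2},C]$. All $\hat f(S_i)$ lie in $[c/(Nh^m),C/h^m]$, and the claim follows since $h\to0$ and $Nh^m\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:stable}}
Put $b_j=|\omega_j-\omega_j'|$. Call $i$ {\em good} if $|n_{A,i}-n'_{A,i}|\le\eta\,n'_{A,i}$ for both $A=YZ$ and $A=Z$. A good index has $|I_i-I_i'|\le4\eta$. By \eqref{eq:compare} and Lemma~\ref{lem:count}(ii) with $t=c\eta$, at most $CN\delta/\eta$ indices are not good. Every index has $|I_i|+|I_i'|\le C\log N$, because all counts lie in $[N^{-3},N^2]$. It remains to average the inequality
\[ |\omega_iI_i-\omega_i'I_i'|\le b_i|I_i|+C|I_i-I_i'| \]
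over $i$. \qed

\section{Proof of Lemma~\ref{lem:exact}}\label{sec:exact}
Set $r_N:=N^{-1/d}$, $R_i:=\rho_i/r_N$ and $\lambda_A:=Nr_N^a$. For $\tau>0$, let $\lambda_AF_{A,i}(\tau)$ be the count $n'_{A,i}$ computed with the deterministic radius $\tau r_N$ in place of $\rho_i$. It is nondecreasing in $\tau$. Since $\lambda_{XZ}\lambda_{YZ}=\lambda_Z$,
\begin{equation}\label{eq:scaled}
I_i'=\psi(k)-\log\frac{F_{XZ,i}(R_i)\,F_{YZ,i}(R_i)}{F_{Z,i}(R_i)} .
\end{equation}

\subsection{Moments of one term}
Let $M_A(\tau):=|J_{A,1}(\tau r_N)|$. We include the full block $A=T$, for which $\lambda_T=1$. Then
\[ E\,M_A(\tau)\le C\lambda_A\tau^a,\qquad\text{and}\qquad E\,\frac1{1+M_A(\tau)}\le\frac C{\lambda_A\tau^a}\quad\text{if }\tau r_N\le D. \]
The first bound holds because the density of $A$ is bounded. The second is Lemma~\ref{lem:count}(i) with $b_i=1$, together with exchangeability. For $t\ge1$, Markov's inequality gives
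\[ P(R_1<1/t)\le P\big(M_T(1/t)\ge1\big)\le C/t,\qquad P(R_1>t)\le P\big(1+M_T(t)\le k\big)\le C/t, \]
where the last probability vanishes if $tr_N>D$. When $1/t\le R_1\le t$, monotonicity and \eqref{eq:compare} give
\[ c\,\big(1+M_A(1/t)\big)\le\lambda_AF_{A,1}(R_1)\le C\,M_A(t). \]
By Markov's inequality again, $ct^{-a-1}\le F_{A,1}(R_1)\le Ct^{a+1}$ outside an event of probability $C/t$. Hence $P(|I_1'|>C+3d\log t)\le C/t$ for all $t\ge1$, and in particular
\begin{equation}\label{eq:moment}
E|I_1'|^4\le C .
\end{equation}

\subsection{Convergence of two terms}
Write $g_{XZ}=f_{XZ}$, $g_{YZ}=f^q_{YZ}$, $g_Z=f^q_Z$ and $g_T=f$. Condition on $T_1$ and $T_2$, and let $i\in\{1,2\}$. Almost surely $T_1\ne T_2$ and, by the Lebesgue differentiation theorem,
\begin{equation}\label{eq:lebesgue}
\lim_{r\to0}\ r^{-a}\int_{B(A_i,r)}g_A=c_a\,g_A(A_i)>0\qquad\text{for each block }A .
\end{equation}

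{\em The radii.} Fix $\tau_1,\tau_2>0$. The two balls $B(T_i,\tau_ir_N)$ are eventually disjoint. By \eqref{eq:lebesgue} their probabilities are $(\mu_i+o(1))/N$, where $\mu_i=c_df(T_i)\tau_i^d$. The numbers of other samples in them therefore converge jointly to independent Poisson variables with means $\mu_i$. Now $R_i\ge\tau_i$ exactly when the $i$-th number is less than $k$. Also $P(\mathrm{Poisson}(\mu)<k)=P(\Gamma\ge\mu)$, where $\Gamma$ has the $\mathrm{Gamma}(k,1)$ law. So the two variables
\[ G_i:=c_df(T_i)R_i^d \]
converge jointly in law to independent copies of $\Gamma$.

{\em The counts.} Fix $\tau>0$ and $A\ne T$. Up to one bounded term, $\lambda_AF_{A,i}(\tau)$ is a sum of $N-2$ independent, bounded, nonnegative variables, each with mean $\int_{B(A_i,\tau r_N)}g_A$. The variance of $F_{A,i}(\tau)$ is thus $O(1/\lambda_A)$, which tends to zero because $a<d$. By \eqref{eq:lebesgue},
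\[ F_{A,i}(\tau)\pto c_a\,g_A(A_i)\,\tau^a . \]
Both sides are nondecreasing in $\tau$, and the right side is continuous. Convergence on fine finite grids therefore gives uniform convergence, in probability, on each compact subinterval of $(0,\infty)$. Since $R_i$ has a limit law on $(0,\infty)$, we may substitute $\tau=R_i$, whatever the dependence between the radius and the counts:
\[ F_{A,i}(R_i)=c_a\,g_A(A_i)\,R_i^a\,(1+o_P(1)). \]
Inserting this in \eqref{eq:scaled} and using \eqref{eq:def}, we obtain
\[ I_i'=\iota(T_i)-\kappa+\psi(k)-\log G_i+o_P(1). \]

\subsection{Convergence of the average}
Put $\xi_i:=\omega_i'I_i'$. Removing the conditioning by bounded convergence, we see that $(\xi_1,\xi_2)$ converges in law to two independent copies of
\[ \xi:=\frac{q(S)}{f_{XZ}(S)}\big(\iota(T)-\kappa+\psi(k)-\log\Gamma\big), \]
with $\Gamma$ independent of $T$. By \eqref{eq:moment}, the moments of $(\xi_1,\xi_2)$ of order at most two converge to those of the limit, which are finite. In particular $\iota$ is integrable under $f^q$. Since $E\log\Gamma=\psi(k)$, the mean of $\xi$ is $\theta:=\qCMI-\kappa$. By exchangeability,
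\[ E\Big(\frac1N\sum_i\xi_i-\theta\Big)^2=\frac1N\,E(\xi_1-\theta)^2+\frac{N-1}N\,E\big[(\xi_1-\theta)(\xi_2-\theta)\big]\longrightarrow0 . \]
This proves Lemma~\ref{lem:exact} and completes the proof of Theorem~\ref{thm}. \qed

\section{Proof of Proposition~\ref{prop}}\label{sec:example}
Let $\epsilon_\ell:=2^{-6^\ell}$ for $\ell\ge1$. Cut $[2^{-\ell},2^{-\ell+1}]$ into intervals $[x_0,x_0+4\epsilon_\ell]$. In each of them place two {\em teeth of level $\ell$}:
\[ \text{a thick tooth }(x_0,\ x_0+\epsilon_\ell),\qquad\text{a thin tooth }(x_0+2\epsilon_\ell,\ x_0+2\epsilon_\ell+\epsilon_\ell^6). \]
Let $X$ be uniform on the union of all teeth, and let $Z$ be independent of $X$ and uniform on $(0,1)$. Given $(X,Z)$, let $Y$ be uniform on $(0,1)$ over a thick tooth and on $(2,3)$ over a thin one. This density has the stated regularity. For $q=f_{XZ}$, the value $\qCMI$ is the entropy of the type of the tooth, so it lies in $[0,\log2]$.

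Take $K=\mathbf 1_{B(0,1/2)}$ and $N=(2\epsilon_\ell)^{-7}$, so that $h=\epsilon_\ell$, and let $\ell\to\infty$. Then $\omega_i$ is a constant multiple of $Nh^2/L_i$, where $L_i:=1+|J_{XZ,i}(h/2)|$. Lemma~\ref{lem:count}(i) gives $\sum_i\omega_i\le CN$. Call a sample {\em light} if $X_i$ lies in a thin tooth of level $\ell$. We may use \eqref{eq:hoeffding} and \eqref{eq:moment}, whose proofs did not involve c), and we discard events of vanishing probability as we go. By \eqref{eq:hoeffding}, $\omega_i\ge c$ for all $i$. Hence $I_i\le C\log N$ for all $i$.

{\em The other samples.} The thin teeth of level above $\ell$ have total length at most $h^{30}$, so they receive no sample. A sample that is not light thus lies in a tooth of length at least $h$, or in $(0,2^{-\ell})$. The latter interval is tiled by intervals of length at most $4h^6$, a quarter of each being thick. In both cases $\bar f(S_i)\ge c$, so $\omega_i\le C$ by \eqref{eq:hoeffding}. Since all weights are at least $c$,
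\[ I_i\le|I_i'|+C+\log^+(n_{Z,i}/n'_{Z,i}). \]
By Lemma~\ref{lem:count}(ii) with $b_j=\omega_j$, the last ratio exceeds $t$ for at most $CN/t$ indices. The $\log^+$ terms therefore sum to at most $CN$. By \eqref{eq:moment}, these samples contribute at most $O_P(1)$ to $\widehat{\qCMI}$.

{\em The weight of the light samples.} Their number $\nu$ is binomial, with mean $\mu\asymp N2^{-\ell}h^5\asymp2^{-\ell}h^{-2}\to\infty$. Given a light $T_i$, the kernel window meets no other tooth, so $L_i$ has conditional mean at most $1+CNh^7\le C$. With probability tending to one, then, $\nu\ge\mu/2$ and $\sum_{\text{light}}L_i\le\ell\mu$. By the Cauchy--Schwarz inequality,
\[ W:=\frac1N\sum_{\text{light}}\omega_i\ge\frac{ch^2\nu^2}{\sum_{\text{light}}L_i}\ge\frac{c\,2^{-\ell}}{\ell}. \]

{\em The terms of the light samples.} Given a light $T_i$, the ball $B(T_i,2h)$ meets the support only over the tooth of $X_i$. So $\rho_i<2h$ has conditional probability at most $CNh^8\le Ch$. As $\omega_i\le CNh^2$, the light samples with $\rho_i<2h$ make up a part of $W$ whose mean is at most $C\mu h^3\le Ch$.

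On the other hand, the balls of radius $2h$ around $S_i$ and around $(Y_i,Z_i)$ each have probability at least $ch^2$. Indeed, the first reaches across most of a thick tooth, and $f_{YZ}$ is a positive constant on $(2,3)\times(0,1)$. By Hoeffding's inequality and a union bound, every light sample with $\rho_i\ge2h$ has $n_{XZ,i}\ge cNh^2$ and $n_{YZ,i}\ge cNh^2$. Since $n_{Z,i}\le CN$, such a sample has $I_i\le C-\log(Nh^4)\le-\log(1/h)$.

Adding the contributions and recalling that $\log(1/h)=6^\ell\log2$, we get
\[ \widehat{\qCMI}\le O_P(1)+O_P(h\log N)-W\log(1/h)\le O_P(1)-c\,3^\ell/\ell , \]
which tends to $-\infty$ in probability. \qed

\end{document}
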